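\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Depth of ReLU Neural Control Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control Lyapunov functions (CLFs) certify that a nonlinear system can be stabilized, and they are increasingly represented by neural networks. The usual justification is universal approximation, which suggests that one wide hidden layer is enough. However, that argument needs a smooth CLF, and controlled systems often have none. This paper shows that, for systems with controls and bounded disturbances, the number of hidden layers needed is exactly two. We give a planar system that has a global CLF with two hidden layers and nine ReLU neurons, but for which no network with one hidden layer certifies even that a ball can be steered into a ball of half its radius. The obstruction holds for every width and every piecewise $C^1$ activation, and for infinitely wide ReLU networks. It persists if an arbitrary $C^1$ function is added to the network and the decrease condition is imposed only almost everywhere. The same system separates one and two hidden ReLU layers without any disturbance if the certificate must be valid up to the equilibrium. Conversely, every robustly asymptotically controllable system has ReLU CLFs with two hidden layers, valid on arbitrarily large regions outside arbitrarily small neighborhoods of the origin. For homogeneous systems the CLF can be taken to be global.
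\end{abstract}

\section{Introduction}
A learned controller is more useful when it comes with a proof of stability. A common way to obtain one is to train a neural network as a control Lyapunov function (CLF), pass it to a verifier, and retrain on the counterexamples that are returned \cite{chang,dai,dawson,samanipour}. This loop can succeed only if the architecture contains a valid certificate. If the system has a smooth CLF, then one hidden layer suffices away from the equilibrium, because such networks approximate a function together with its gradient \cite{hornik}. However, many stabilizable systems have only nonsmooth CLFs \cite{artstein,sontag83}. Their kinks mark the states at which the controller has to commit to one of several incompatible actions.

In this paper, we ask how many hidden layers guarantee that a neural CLF exists. The difficulty in proving a lower bound is that there is no target function to represent. A ReLU network with one hidden layer has kinks of its own and approximates every continuous function. Moreover, a CLF may be reparametrized and deformed with great freedom, so a lower bound has to exclude every solution of a differential inequality.

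Our main result is such a lower bound. We construct a system in which the choice faced by the controller forces a kink of a definite size and direction. With one hidden layer, this kink continues along a whole line with undiminished size. The line enters a region where the disturbance makes the certificate fall at a rate proportional to that size, and the total fall is more than the certificate can afford. We then prove a matching converse theorem with two hidden layers.

\textbf{Related Work}
Asymptotically stable systems without controls have smooth Lyapunov functions, even under disturbances \cite{lin}, and approximation theorems for neural Lyapunov functions exploit such smoothness \cite{liu}. Controlled systems without disturbances have semiconcave CLFs \cite{sontag83,clss,rifford}. The closest positive result is due to Gr\"une, Sperl and Chatterjee \cite{gruene}, who give conditions under which such systems have practical CLFs that are piecewise affine or are ReLU networks. Every continuous piecewise affine function was recently shown to be representable with two hidden layers \cite{brunck}. Together these results give two hidden layers in the setting of \cite{gruene}. They do not show that the second layer is needed, and we know of no earlier width-independent lower bound on the depth of ReLU CLFs.

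The closest negative result is due to Sontag \cite{sontag92}, who showed that stabilizing \emph{feedback laws} built from threshold units may need two hidden layers. That theorem concerns the controller and does not restrict the certificate. The classical depth separations \cite{eldan,telgarsky} bound the width needed to approximate a given function, and they disappear when the width is unrestricted. It is well known that the kinks of a shallow network extend along hyperplanes, so that $\max\{0,x_1,x_2\}$ has no exact shallow representation \cite{mukherjee}. The corresponding structure at infinite width is described in \cite{ew}. We use this property to exclude all certificates at once, on a bounded region and in a way that survives perturbation of the dynamics.

\textbf{Organization}
Section \ref{sec:model} introduces the systems, certificates and networks. Section \ref{sec:lower} states the problem and gives the lower bounds. Section \ref{sec:upper} constructs certificates with two hidden layers, and Section \ref{sec:conclusion} concludes. All proofs are in the supplementary material.

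\section{Model and Preliminaries}
\label{sec:model}
This section defines the stabilization task and its certificates, and then the network classes. We write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about the origin.

\subsection{System Model and Stability Definition}
We study systems of the form
\begin{equation}
\label{eq:dyn}
\dot x=F(x,u,w)=f(x)+g(x)u+e(x)w ,
\end{equation}
with state $x\in\R^n$, control $u\in\mathcal U$ and disturbance $w\in\mathcal W$. The maps $f,g,e$ are locally Lipschitz, and $\mathcal U,\mathcal W$ are nonempty and compact. The system is \emph{homogeneous} if $F(\lambda x,u,w)=\lambda F(x,u,w)$ for all $\lambda\ge0$. This holds, for instance, when $f,g,e$ are ReLU networks without biases.

A \emph{strategy} maps measurable disturbance signals to measurable control signals without anticipation: disturbances that agree almost everywhere on $[0,t]$ produce controls that agree almost everywhere on $[0,t]$.

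\begin{definition}
\label{def:controllable}
System \eqref{eq:dyn} is robustly asymptotically controllable, or \emph{controllable} for short, if there is a class-$\mathcal{KL}$ function $\beta$ such that from every initial state some strategy ensures $|x(t)|\le\beta(|x(0)|,t)$ for all $t\ge0$ and all disturbances.
\end{definition}

Let $V$ be locally Lipschitz with one-sided directional derivatives $V'(x;v)$. We set
\[
\dot V(x)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}V'(x;F(x,u,w)),
\qquad
H(x,p)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}p\cdot F(x,u,w).
\]
The function $H$ is continuous, and its minimum and maximum commute because $u$ and $w$ enter \eqref{eq:dyn} separately. Where $V$ is differentiable, $\dot V(x)=H(x,\nabla V(x))$.

\begin{definition}
\label{def:clf}
Let $0<r<R$. The function $V$ is an \emph{$(r,R)$-CLF} if there are a bounded open set $\Omega\supset B_R$ and numbers $a<b$ and $\gamma>0$ such that
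\begin{enumerate}
\item[(i)] $V<b$ on $\Omega$ and $V=b$ on $\partial\Omega$;
\item[(ii)] $V(0)\le a$, and $V>a$ on $\Omega\setminus B_r$;
\item[(iii)] $\dot V\le-\gamma$ at every point of $O=\{x\in\Omega:V(x)>a\}$.
\end{enumerate}
It is a \emph{weak $(r,R)$-CLF} if (i) and (ii) hold and $H(x,\nabla V(x))\le0$ for almost every $x\in O$. It is a \emph{global CLF} if it is positive definite and radially unbounded, and $-\dot V$ is bounded below by a continuous positive definite function.
\end{definition}

An $(r,R)$-CLF expresses practical stabilization: a sublevel set containing $B_R$ can be driven into a sublevel set contained in $B_r$. The weak version is not a sound certificate, since a ReLU network can pass every test at its differentiable points and fail at a kink, as shown for barrier functions in \cite{zhang}. Our existence results therefore establish the decrease condition at every point, while our main lower bound excludes even weak CLFs.

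\subsection{Neural Network Background and Notation}
Let $\sigma(t)=\max\{0,t\}$. A ReLU network with $L$ hidden layers is a function $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma$ acts coordinatewise. The following result is used only in Section \ref{sec:global}.

\begin{theorem}[\cite{brunck}]
\label{thm:cpwl}
Every continuous piecewise affine function on $\R^n$ with finitely many pieces is a ReLU network with two hidden layers.
\end{theorem}

Our main lower bound applies to a class that is much larger than the ReLU networks with one hidden layer. We call $V$ \emph{shallow} if on every ball it can be written as
\begin{equation}
\label{eq:shallow}
V(x)=S(x)+\int\sigma(\xi\cdot x+c)\,d\mu(\xi,c),
\end{equation}
where $S$ is $C^1$ and $\mu$ is a finite signed Borel measure with compact support. This includes infinitely wide ReLU networks of finite path norm. On a bounded interval, a continuous piecewise $C^1$ activation is a $C^1$ function plus finitely many multiples of shifted ReLUs. Hence every finite network with one hidden layer of such activations is shallow. The term $S$ may also contain skip connections, quadratic forms and smooth networks of any depth.

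The next lemma is the planar form of a known structural property \cite{ew}. We include a proof of the version that we need.

\begin{lemma}
\label{lem:kinks}
Let $V$ have the form \eqref{eq:shallow} on an open disc in $\R^2$, and fix a unit normal $\nu_\ell$ for each line $\ell$. There are a countable set $\mathcal N$ and numbers $c_\ell$ such that each point $x\notin\mathcal N$ of the disc lies on at most one line with $c_\ell\ne0$ and has vectors $p^+(x),p^-(x)$ with the following properties.
\begin{enumerate}
\item[(a)] If $x$ lies on no such line, then $V$ is differentiable at $x$ and $p^\pm(x)=\nabla V(x)$.
\item[(b)] If $x$ lies on such a line $\ell$, then $p^+(x)-p^-(x)=2c_\ell\nu_\ell$, and $V'(x;v)=p^\pm(x)\cdot v$ whenever $\pm\nu_\ell\cdot v\ge0$.
\item[(c)] Each of $p^\pm(x)$ is a limit of gradients $\nabla V(x^k)$ with $x^k\to x$, where the $x^k$ may be taken from any prescribed set of full measure.
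\end{enumerate}
\end{lemma}

By (b), the difference $|p_2^+(x)-p_2^-(x)|$ of the second components is the same at all points of $\ell\setminus\mathcal N$ in the disc. We call it the \emph{jump} of $V$ across $\ell$.

\section{Problem Formulation and Depth Lower Bounds}
\label{sec:lower}
We now state the problem and show that one hidden layer does not solve it.

\subsection{Problem Formulation}
\begin{problem}
\label{prob}
For each dimension $n\ge2$, find the least $L$ such that ReLU networks with $L$ hidden layers and unrestricted width contain
(i) an $(r,R)$-CLF for every controllable system and all $0<r<R$, or, respectively,
(ii) a global CLF for every controllable homogeneous system.
\end{problem}

\subsection{Obstructions for One Hidden Layer}
All of our lower bounds come from a single system.

\noindent\textbf{Example:} Let $\mathcal U=[-1,1]$ and $\mathcal W=[-\eta,\eta]$, and consider
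\begin{equation}
\label{eq:example}
\begin{aligned}
\dot x_1&=|x_1|-|x_2|,\\
\dot x_2&=|x_1+20x_2|-|x_1-20x_2|+\tfrac1{10}\,\sigma(x_1-400|x_2|)\,u+20\,\sigma(-x_1-2|x_2|)\,w .
\end{aligned}
\end{equation}
The drift $f$ is a piecewise linear version of the vector field in Artstein's example \cite{artstein}. It carries the positive $x_1$-axis to infinity, while nearby trajectories loop around to the left half-plane. The control acts only in the narrow \emph{lane} $400|x_2|<x_1$, where it has to choose between leaving upward and leaving downward. The disturbance acts only in a sector around the negative $x_1$-axis.

Now consider the function
\begin{equation}
\label{eq:vstar}
V^\star(x)=2|x_2|+\sigma(-x_1-2|x_2|)+2\sigma(10x_1+|x_2|)+28\sigma(3x_1-2|x_2|)+156\sigma(x_1-18|x_2|).
\end{equation}
It is a ReLU network with the four neurons $\sigma(\pm x_1),\sigma(\pm x_2)$ in its first hidden layer and five neurons in its second.

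\begin{lemma}
\label{lem:vstar}
For every $\eta\ge0$, system \eqref{eq:example} is homogeneous and controllable, and $V^\star$ is a global CLF with $\dot V^\star\le-V^\star/20$. It is also an $(r,R)$-CLF for all $0<r<R$.
\end{lemma}

For the next two lemmas, suppose that $\eta\ge1$ and that $V$ is a shallow weak $(\frac23,\frac43)$-CLF for \eqref{eq:example}. Define
\[
\mathcal T=\{x:400|x_2|\le x_1\le1\},\qquad \Delta=V(1,\tfrac1{400})-a .
\]
Definition \ref{def:clf}(ii) gives $\Delta>0$.

\begin{lemma}
\label{lem:large}
There is a line that meets $\mathcal T$, has slope of absolute value less than $1/9$, and across which the jump of $V$ is at least $9\Delta$.
\end{lemma}

The reason is that the maximum of $V$ over vertical sections of $\mathcal T$ rises by at least $\Delta$ from left to right, although every available velocity points to the right. The controller can make $V$ decrease on this rising ridge only if the ridge is sharp. The next lemma follows the same line into the sector where the disturbance acts.

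\begin{lemma}
\label{lem:small}
Across every line that meets $\mathcal T$ and has slope of absolute value less than $1/9$, the jump of $V$ is less than $8\Delta$.
\end{lemma}

Both bounds are proportional to $\Delta$, so no assumption on the size of the weights is involved. The two lemmas contradict each other, and rescaling gives our main lower bound.

\begin{proposition}
\label{prop:lower}
If $\eta\ge1$ and $R\ge2r$, then no shallow function is a weak $(r,R)$-CLF for \eqref{eq:example}.
\end{proposition}

Thus every shallow candidate that satisfies the level conditions (i) and (ii) violates the decrease condition on a set of positive measure. The obstruction does not depend on the dimension or on the nonsmoothness of the dynamics.

\begin{corollary}
\label{cor}
Let $\eta=1$ and let $F$ be the right-hand side of \eqref{eq:example}.
\begin{enumerate}
\item[(a)] Appending $\dot y=-y$ with $y\in\R^{n-2}$ gives a controllable homogeneous system in $\R^n$ that has no shallow weak $(r,R)$-CLF when $R\ge2r$.
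\item[(b)] There are a disc $X$ and $\delta>0$ with the following property. If $\tilde F$ has the form \eqref{eq:dyn} and $|\tilde F-F|\le\delta$ on $X\times\mathcal U\times\mathcal W$, then the system $\dot x=\tilde F(x,u,w)+w'$, with an additional disturbance $|w'|\le\delta$, has $V^\star$ as a $(\frac23,\frac43)$-CLF and has no shallow weak one. In particular, $\tilde F$ can be polynomial.
\end{enumerate}
\end{corollary}

When the certificate must be valid up to the equilibrium, a simpler parity argument gives a separation without any disturbance.

\begin{proposition}
\label{prop:exact}
Let $\eta=0$ in \eqref{eq:example}. No ReLU network with one hidden layer satisfies $\dot V<0$ throughout a punctured neighborhood of the origin.
\end{proposition}

\section{Construction with Two Hidden Layers}
\label{sec:upper}
We construct certificates for a general controllable system in three steps. \textbf{(Step 1)} We turn the strategies of Definition \ref{def:controllable} into a minimum of paraboloids that can be made to decrease. \textbf{(Step 2)} We approximate finitely many of the paraboloids in the first hidden layer and use the second to impose a priority order on them. \textbf{(Step 3)} For homogeneous systems, we instead dilate one sublevel set to obtain a global certificate.

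\subsection{A Minimum of Paraboloids}
The first step adapts extremal aiming and quadratic inf-convolution \cite{krasovskii,clss}. Since the value function need not be continuous, we put an exponential weight on the quadratic penalty, a device from the theory of semicontinuous viscosity solutions \cite{barron}.

\begin{lemma}
\label{lem:paraboloids}
Let \eqref{eq:dyn} be controllable and let $0<r<R$. There are numbers $A<B$ and $K,\Lambda>0$ and a compact set $\mathcal P\subset\R^n\times(-\infty,B-1]$ such that the functions
\[
q_{z,\tau}(x)=\tau+Ke^{2\Lambda\tau}|x-z|^2,\qquad \Phi(x)=\min_{(z,\tau)\in\mathcal P}q_{z,\tau}(x)
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\Phi(0)\le A-2$, $\{\Phi\le A+1\}\subset B_r$, and $\Phi\le B-1$ on $B_R$.
\item[(b)] If $A-1\le\Phi(x)\le B+1$ and $(z,\tau)\in\mathcal P$ attains the minimum at $x$, then $H(x,\nabla q_{z,\tau}(x))\le-1$.
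\item[(c)] If the system is homogeneous, then $(z,\tau)\in\mathcal P$ implies $(\lambda z,\tau)\in\mathcal P$ for all $\lambda\in[0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Combining the Paraboloids in One Layer}
Let $v_1,\dots,v_N$ be networks with one hidden layer that approximate a sufficiently dense finite subfamily of the paraboloids. For a small $\epsilon$ with $J=(B-A)/\epsilon$ an integer, and a large $M$, define
\begin{equation}
\label{eq:network}
V(x)=-\sum_{j=0}^{J}\sum_{i=1}^{N}M^{jN+i}\,\sigma\big(B-j\epsilon-v_i(x)\big).
\end{equation}
The active neuron with the largest weight dominates the derivative of $V$. In the relevant region it belongs to a paraboloid that nearly attains the minimum, so it supplies a suitable control. This priority rule resembles the patchy feedbacks of \cite{ancona}. It avoids computing the minimum and does not use Theorem \ref{thm:cpwl}.

\begin{proposition}
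\label{prop:practical}
For all $0<r<R$, every controllable system has an $(r,R)$-CLF of the form \eqref{eq:network}, which is a ReLU network with two hidden layers.
\end{proposition}

\subsection{Global Certificates for Homogeneous Systems}
\label{sec:global}
By Lemma \ref{lem:paraboloids}(c), the set $\{\Phi\le B\}$ of a homogeneous system is a union of convex neighborhoods of the origin. Approximating finitely many of them by polytopes gives the following result.

\begin{proposition}
\label{prop:global}
Every controllable homogeneous system has a global CLF $V$ that is a ReLU network with two hidden layers and satisfies $\dot V\le-\gamma V$ for some $\gamma>0$.
\end{proposition}

Combining the upper and lower bounds solves Problem \ref{prob}.

\begin{theorem}
\label{thm:main}
In every dimension $n\ge2$, the answer to both parts of Problem \ref{prob} is $L=2$. The answer to part (ii) is still $L=2$ when only systems without disturbances are considered.
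\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
We determined the depth at which ReLU networks contain CLFs for all robustly asymptotically controllable systems. Two hidden layers always suffice. One hidden layer can fail at every width, even when nine neurons in two layers give a global certificate. A failure of certificate training may therefore be caused by depth alone, in which case more data, more width and longer training cannot repair it.

Two questions are not settled here. For $(r,R)$-CLFs of systems with no disturbance at all, we prove that two hidden layers suffice but do not decide whether one does. Our general construction may also need very large widths and weights, and we give no efficiency guarantee.

\appendix
\section{Supplementary Material}
We prove the results in the order in which they were stated.

\subsection{Proof of Lemma \ref{lem:kinks}}
Since $\sigma(t)=(t+|t|)/2$, we can absorb an affine function into $S$ and write
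\[
V(x)=S(x)+\int\dist(x,m)\,d\pi(m),
\]
where $\pi$ is a finite signed measure on lines $m$, namely the image of $\frac12|\xi|\,\mu$. Set $c_\ell=\pi(\{\ell\})$, and let $\pi_0$ be the nonatomic part of $\pi$.

Let $\mathcal N$ consist of the intersection points of distinct atomic lines and of the points $x$ for which the lines through $x$ have positive $|\pi_0|$-measure. There are countably many points of the first kind. Two distinct points share only one line, which is $|\pi_0|$-null, and $|\pi_0|$ is finite. Hence there are also countably many points of the second kind.

Fix $x\notin\mathcal N$. Let $\pi'$ be $\pi$ with the atomic line $\ell$ through $x$ removed, if there is one. The lines through $x$ are then $|\pi'|$-null. If $x\notin m$, then
\[
\big|\dist(x+v,m)-\dist(x,m)-\nabla\dist(x,m)\cdot v\big|\le2|v|\,\mathbf 1\{\dist(x,m)\le|v|\}.
\]
By dominated convergence, $S+\int\dist(\cdot,m)\,d\pi'(m)$ is differentiable at $x$, with gradient
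\[
p=\nabla S(x)+\int\nabla\dist(x,m)\,d\pi'(m).
\]
This gives (a), and it gives (b) with $p^\pm=p\pm c_\ell\nu_\ell$.

For (c), take $x^k\to x$ in the prescribed set, outside $\mathcal N$ and all atomic lines, and on the required side of $\ell$. Apply the gradient formula at $x^k$. For every line $m$ that misses $x$, we have $\nabla\dist(x^k,m)=\nabla\dist(x,m)$ for large $k$. Dominated convergence gives $\nabla V(x^k)\to p^\pm$. \qed

\subsection{Proof of Lemma \ref{lem:vstar}}
The system is homogeneous and is symmetric under $(x_2,u,w)\mapsto(-x_2,-u,-w)$. It therefore suffices to consider $x_2\ge0$, where we choose $u=1$. The function $V^\star$ is linear on each of the five sectors below. The drift satisfies $f_2(x)=2\operatorname{sgn}(x_1)\min\{|x_1|,20x_2\}$. Hence $\dot x_2\ge x_1/10$ in the first sector, and $\dot x_2=2x_1$ in the next three. In the last sector $V^\star$ does not depend on $x_2$. This gives the following bounds for every $w$.

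\begin{center}
\begin{tabular}{llll}
\toprule
Sector & $V^\star$ & Derivative along $F$ & Upper bound\\
\midrule
$18x_2\le x_1$ & $260(x_1-11x_2)$ & $\le-26x_1$ & $-V^\star/10$\\
$2x_2/3\le x_1\le18x_2$ & $52(2x_1-x_2)$ & $-104x_2$ & $-2V^\star/35$\\
$-x_2/10\le x_1\le2x_2/3$ & $4(5x_1+x_2)$ & $4(5|x_1|+2x_1-5x_2)\le-4x_2/3$ & $-V^\star/13$\\
$-2x_2\le x_1\le-x_2/10$ & $2x_2$ & $4x_1$ & $-V^\star/5$\\
$x_1\le-2x_2$ & $-x_1$ & $x_1+x_2$ & $-V^\star/2$\\
\bottomrule
\end{tabular}
\end{center}

On a ray between two sectors, the directional derivative is that of one of the adjacent pieces, and both bounds use the same control. On the positive $x_1$-axis the velocity points into the first sector. Near the negative $x_1$-axis, $V^\star=-x_1$. Thus $\dot V^\star\le-V^\star/20$ everywhere. The table also shows that $V^\star$ is positive definite. Being homogeneous, it is a global CLF. It is an $(r,R)$-CLF with $\Omega=\{V^\star<b\}$ for large $b$ and small $a>0$.

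For controllability, let $x(0)\ne0$. Use the constant control $u=1$ if $x_2(0)\ge0$, and $u=-1$ otherwise. Since $|F|$ is bounded by a multiple of $|x|$, the trajectory exists for all time and never reaches the origin. At nonzero points with $x_1=400|x_2|$ we have
\begin{equation}
\label{eq:exit}
\tfrac{d}{dt}\big(x_1-400|x_2|\big)=x_1-|x_2|-40x_1<0,
\end{equation}
so the lane cannot be entered from outside. Inside the lane, the chosen control moves $x_2$ away from zero. It therefore agrees with the control used above whenever the control has any effect. Hence $V^\star(x(t))\le e^{-t/20}V^\star(x(0))$. Controllability follows because $V^\star$ is comparable to $|x|$. \qed

\subsection{Proof of Lemma \ref{lem:large}}
Apply Lemma \ref{lem:kinks} on a disc containing the closure of $\Omega$. The set $O$ is open and $H$ is continuous, so part (c) gives
\begin{equation}
\label{eq:both}
H(x,p^\pm(x))\le0\qquad\text{for all }x\in O\setminus\mathcal N .
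\end{equation}
On $\mathcal T$ the disturbance has no effect, $F_1\ge\frac{399}{400}x_1$, and
\[
|F_2|\le40|x_2|+\tfrac1{10}(x_1-400|x_2|)=x_1/10 .
\]
Consequently, at points of $(\mathcal T\cap O)\setminus\mathcal N$, both vectors $p=p^\pm(x)$ satisfy
\begin{equation}
\label{eq:lane}
p_1\le|p_2|/9 .
\end{equation}

Define the Lipschitz function
\[
m(t)=\max_{|\theta|\le1/400}V(t,\theta t),\qquad 0\le t\le1 .
\]
Then $m(0)\le a$ and $m(1)\ge a+\Delta$. Let $t_0$ be the last point with $m(t_0)=a$. Since $\int_{t_0}^1m'\ge\Delta$, we have $m'\ge\Delta$ on a subset of $(t_0,1)$ of positive measure. Choose $t$ in this subset that is not the first coordinate of any point of $\mathcal N$. Put $d=m'(t)\ge\Delta$, and let $x\in\mathcal T$ satisfy $x_1=t$ and $V(x)=m(t)$. As $\mathcal T\subset B_{4/3}\subset\Omega$ and $m(t)>a$, we have $x\in O\setminus\mathcal N$.

If $x+hv\in\mathcal T$ for all small $h>0$, then $V(x+hv)\le m(t+hv_1)$, and so
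\begin{equation}
\label{eq:ridge}
V'(x;v)\le d\,v_1 .
\end{equation}

Suppose that $x$ lies on a slanted side of $\mathcal T$. Then $H(x,p)=p\cdot f(x)$, and $v=-f(x)$ points into $\mathcal T$ by \eqref{eq:exit}. By \eqref{eq:both} we get $V'(x;v)\ge0$, whereas $d\,v_1<0$. This contradicts \eqref{eq:ridge}. Hence $x$ is an interior point of $\mathcal T$, and \eqref{eq:ridge} holds for every $v$.

If $V$ were differentiable at $x$, its gradient would be $(d,0)$, which violates \eqref{eq:lane}. So $x$ lies on a line $\ell$ with $c_\ell\ne0$. Let $\nu$ be any nonzero normal to $\ell$, and label the one-sided gradients so that $p^+$ belongs to the side into which $\nu$ points. Applying \eqref{eq:ridge} to both directions along $\ell$, and then to $\pm\nu$, gives
\[
p^+=(d,0)-\alpha_+\nu,\qquad p^-=(d,0)+\alpha_-\nu,\qquad \alpha_\pm\ge0 .
\]
The line is not vertical, since $\nu=(1,0)$ would make $p^-$ violate \eqref{eq:lane}. Let $s$ be its slope and take $\nu=(-s,1)$. Then \eqref{eq:lane} becomes
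\[
d\le\alpha_+(\tfrac19-s),\qquad d\le\alpha_-(\tfrac19+s).
\]
Since $d>0$, it follows that $|s|<1/9$ and $\alpha_\pm\ge9d/2$. The jump across $\ell$ is $\alpha_++\alpha_-\ge9\Delta$. \qed

\subsection{Proof of Lemma \ref{lem:small}}
Along an injective $C^1$ path, $V(x(t))$ is Lipschitz. Its right derivative equals $p^+(x(t))\cdot\dot x(t)$ or $p^-(x(t))\cdot\dot x(t)$, except at the countably many times when $x(t)\in\mathcal N$. We apply this observation to three consecutive paths.

\emph{The drift arc.} Follow $\dot x=f(x)$ from $(1,\frac1{400})$. While $x_2\le x_1/20$, the equations are $\dot x_1=x_1-x_2$ and $\dot x_2=40x_2$. Both coordinates increase, and $\log(x_2/x_1)$ grows at rate at least $39$. The trajectory thus reaches the sector $0\le x_1\le20x_2$. There $\dot x_1=x_1-x_2$ and $\dot x_2=2x_1$, so
\[
x_1\dot x_2-x_2\dot x_1=2x_1^2-x_1x_2+x_2^2\ge\tfrac12|x|^2,
\qquad
\tfrac{d}{dt}(2x_1^2+x_2^2)=4x_1^2\ge0 .
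\]
It follows that the trajectory reaches the positive $x_2$-axis in finite time, with increasing polar angle and with $|x|\ge1$ throughout.

The drift equation is invariant under $(t,x_1,x_2)\mapsto(-t,-x_1,x_2)$. The trajectory therefore continues along its mirror image to $(-1,\frac1{400})$. Call the whole arc $\Gamma$.

The control has no effect on $\Gamma$, and $0\in\mathcal W$, so $p\cdot f(x)\le H(x,p)$ there. As long as $\Gamma$ stays in $\Omega$, it stays in $O$ because $|x|\ge1$, and $V$ is nonincreasing by \eqref{eq:both}. In particular, $\Gamma$ cannot reach $\partial\Omega$, where $V=b$. We conclude that
\begin{equation}
\label{eq:return}
V(-1,\tfrac1{400})\le V(1,\tfrac1{400})=a+\Delta .
\end{equation}

\emph{Reaching the line.} The rectangle $Q=[-1,-\frac34]\times[-\frac14,\frac14]$ lies in $B_{4/3}\setminus B_{2/3}$, and hence in $O$. On $Q$ the control has no effect, $0<f_1\le1$, $|f_2|\le2$, and the coefficient of $w$ is at least $5$. Taking $w=\operatorname{sgn}p_2$ in \eqref{eq:both} gives $p_1f_1+3|p_2|\le0$. Therefore
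\begin{equation}
\label{eq:cone}
p_1\le-3|p_2|\qquad\text{for }p=p^\pm(x),\ x\in Q\setminus\mathcal N .
\end{equation}
So $V$ is nonincreasing from left to right on every segment in $Q$ whose slope is at most $3$ in absolute value.

Let $\ell$ meet $\mathcal T$ and have slope $s$ with $|s|<1/9$. Over $-1\le x_1\le-\frac34$ it satisfies $|x_2|\le\frac1{400}+\frac29<\frac14$, so this part of $\ell$ lies in $Q$. Let $y$ and $z$ be the points of $\ell$ with first coordinates $-\frac78$ and $-\frac34$. The segment from $(-1,\frac1{400})$ to $y$ has slope at most $8(\frac14+\frac1{400})<3$ in absolute value. By \eqref{eq:return}, $V(y)\le a+\Delta$.

\emph{Following the line.} Let $\kappa$ be the jump across $\ell$. At every point of $[y,z]\setminus\mathcal N$, one of the two vectors $p^\pm$ has $|p_2|\ge\kappa/2$. Both vectors give the same derivative along $\ell$. By \eqref{eq:cone}, this derivative satisfies
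\[
p\cdot(1,s)\le-(3-\tfrac19)|p_2|\le-\kappa .
\]
Integrating gives $V(z)\le a+\Delta-\kappa/8$. Since $z\in O$, we also have $V(z)>a$. Hence $\kappa<8\Delta$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
Suppose that $V$ is a shallow weak $(r,R)$-CLF with $R\ge2r$, and put $\lambda=3r/2$. Homogeneity gives $H(x,\lambda p)=H(\lambda x,p)$. Hence $x\mapsto V(\lambda x)$ is a shallow weak $(\frac23,\frac43)$-CLF on $\Omega/\lambda$. Lemmas \ref{lem:large} and \ref{lem:small} then give $9\Delta<8\Delta$, which is impossible because $\Delta>0$. \qed

\subsection{Proof of Corollary \ref{cor}}
(a) Homogeneity and controllability follow from Lemma \ref{lem:vstar}. Suppose that $V(x,y)$ is a shallow weak $(r,R)$-CLF. Then $V_0(x)=V(x,0)$ is shallow and satisfies conditions (i) and (ii) on $\{x:(x,0)\in\Omega\}$. It remains to check the weak decrease condition for $V_0$.

Write the weights in \eqref{eq:shallow} as $\xi=(\xi',\xi'')$. By Fubini's theorem, for almost every $(x,y)$ the neurons with $\xi\ne0$ and zero preactivation have no $|\mu|$-mass. At such points,
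\[
\nabla_xV(x,y)=\nabla_xS(x,y)+\int\xi'\,\mathbf 1\{\xi'\cdot x+\xi''\cdot y+c>0\}\,d\mu .
\]
Likewise, for almost every $x$, the neurons with $\xi'\ne0$ and $\xi'\cdot x+c=0$ have no mass. Fix such an $x$ with $(x,0)\in O$. Choose $(x^k,y^k)\to(x,0)$ at which both the gradient formula and the weak decrease condition hold. By dominated convergence, $\nabla_xV(x^k,y^k)\to\nabla V_0(x)$. With $H$ denoting the planar Hamiltonian, we have
\[
H(x^k,\nabla_xV(x^k,y^k))-y^k\cdot\nabla_yV(x^k,y^k)\le0 .
\]
The gradients are bounded, so the limit is $H(x,\nabla V_0(x))\le0$. This contradicts Proposition \ref{prop:lower}.(b) Fix $\Omega^\star$ and $a^\star>0$ that make $V^\star$ a $(\frac23,\frac43)$-CLF. Let $X$ be an open disc containing $\Omega^\star$ and $\Gamma$. Choose $\delta$ with $2\delta\operatorname{Lip}(V^\star)\le a^\star/40$. The velocities change by at most $2\delta$ on $X$, so $V^\star$ remains a $(\frac23,\frac43)$-CLF with $\gamma=a^\star/40$.

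The Hamiltonian of the new system satisfies
\[
\tilde H(x,p)\ge H(x,p)-\delta|p|+\delta|p|=H(x,p)\qquad\text{on }X .
\]
A shallow weak CLF for it would therefore satisfy \eqref{eq:both} on $X$. The proofs of Lemmas \ref{lem:large} and \ref{lem:small} use \eqref{eq:both} only on $\mathcal T\cup\Gamma\cup Q\subset X$, so they give the same contradiction. Polynomial choices of $\tilde F$ exist by the Weierstrass theorem. \qed

\subsection{Proof of Proposition \ref{prop:exact}}
Near the origin, neurons with nonzero bias are affine. Hence $V(x)=V(0)+\zeta\cdot x+E(x)$ there, where $E(x)=\sum_ic_i|\xi_i\cdot x|$ is even. So $\nabla V(x)+\nabla V(-x)=2\zeta$ off finitely many lines.

The drift is even, and the control has no effect at $\pm x$ when $|x_1|<400|x_2|$. Suppose that $\dot V<0$ near the origin. Adding the inequalities at $x$ and $-x$ and using homogeneity gives $\zeta\cdot f(x)<0$ for all such $x$ off finitely many lines. By continuity, $\zeta$ has nonpositive inner product with each of
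\[
f(1,1)=(0,2),\quad f(-1,1)=(0,-2),\quad f(0,1)=(-1,0),\quad f(2,1)=(1,4).
\]
These four inequalities force $\zeta=0$, which contradicts the strict inequality. \qed

\subsection{Proof of Lemma \ref{lem:paraboloids}}
By \cite[Proposition 7]{sontag98}, there are class-$\mathcal K_\infty$ functions with $\beta(s,t)\le\theta_1(\theta_2(s)e^{-t})$. Put $\rho(\tau)=\theta_1(e^\tau)$. Let $\mathcal S$ be the set of pairs $(z,\tau)$ such that some strategy from $z$ ensures $|x(t)|\le\rho(\tau-t)$ for all $t\ge0$ and all disturbances. This set has three properties.
\begin{enumerate}
\item[(S1)] If $(z,\tau)\in\mathcal S$, then $|z|\le\rho(\tau)$.
\item[(S2)] If $\theta_2(|z|)\le e^\tau$, then $(z,\tau)\in\mathcal S$.
\item[(S3)] If $(z,\tau)\in\mathcal S$, then against every constant disturbance some control gives $(x(h),\tau-h)\in\mathcal S$ for all $h\ge0$.
\end{enumerate}
The first two are immediate. For (S3), run the given strategy against the constant disturbance up to time $h$. By nonanticipation, its responses to the continuations of this disturbance form a strategy from $x(h)$ with the required bound.

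Choose $A$, $r_0>0$, $\tau_0<A-2$ and $B>A$, in this order, so that
\[
\rho(A+1)\le r/2,\qquad \theta_2(r_0)\le e^{A-2},\qquad \rho(\tau_0)\le r_0/2,\qquad \theta_2(R)\le e^{B-1}.
\]
Put $\delta=\min\{r,r_0\}/2$. Let $\Lambda>0$ be a Lipschitz constant of $F$ in $x$ on the ball of radius $\rho(B-1)+\delta$, uniformly in $u$ and $w$. Choose $K$ with $\tau_0+Ke^{2\Lambda\tau_0}\delta^2\ge B+1$.

Let $\mathcal P$ be the closure of $\{(z,\tau)\in\mathcal S:\tau_0\le\tau\le B-1\}$. It is compact, and $|z|\le\rho(\tau)$ holds on it. By the choice of $K$, the inequality $q_{z,\tau}(x)\le B+1$ implies $|x-z|\le\delta$.

(a) By (S2), $\Phi\le A-2$ on $B_{r_0}$ and $\Phi\le B-1$ on $B_R$. If $\Phi(x)\le A+1$, then a minimizer has $\tau\le A+1$, so $|x|\le\rho(A+1)+\delta\le r$.

(b) If $\tau=\tau_0$, then $|x|\le\rho(\tau_0)+\delta\le r_0$ and $\Phi(x)\le A-2$, contrary to the assumption. So $\tau>\tau_0$. Put $p=\nabla q_{z,\tau}(x)$. The smooth function $(z',\tau')\mapsto q_{z',\tau'}(x)$ has gradient
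\[
\big(-p,\ 1+\Lambda|p||x-z|\big)
\]
at $(z,\tau)$. Take $(z^k,\tau^k)\to(z,\tau)$ in $\mathcal S$ with $\tau_0\le\tau^k\le B-1$. Fix $w\in\mathcal W$, and let $x^k(\cdot)$ be the trajectories given by (S3). They stay in $B_{\rho(B-1)}$, so their speeds are uniformly bounded.

For $0<h<\tau-\tau_0$ and large $k$, the pair $(x^k(h),\tau^k-h)$ belongs to $\mathcal P$. Minimality of $(z,\tau)$ and Taylor's theorem give
\[
p\cdot(x^k(h)-z^k)\le-h\big(1+\Lambda|p||x-z|\big)+O(h^2)+o_k(1),
\]
where the $O(h^2)$ term is uniform in $k$, and $o_k(1)\to0$ as $k\to\infty$. Integrating the dynamics gives
\[
p\cdot(x^k(h)-z^k)\ge h\min_up\cdot F(z,u,w)-O(h^2)-o_k(1).
\]
Let $k\to\infty$, divide by $h$, and let $h\to0$. Maximizing over $w$ yields $H(z,p)\le-1-\Lambda|p||x-z|$. The Lipschitz bound on $F$ now gives $H(x,p)\le-1$.

(c) For a homogeneous system, running the same strategy from $\lambda z$ multiplies every trajectory by $\lambda$. The property thus holds for $\mathcal S$, and it passes to $\mathcal P$. \qed

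\subsection{Proof of Proposition \ref{prop:practical}}
We write $q$ for a member of the compact family in Lemma \ref{lem:paraboloids}. The function $\Phi$ is continuous and has compact sublevel sets. By part (b) and compactness, there is $\epsilon\in(0,\frac14)$ such that
\begin{equation}
\label{eq:near}
A-1\le\Phi(x)\le B+1,\quad q(x)\le\Phi(x)+4\epsilon\quad\Longrightarrow\quad H(x,\nabla q(x))\le-\tfrac34 .
\end{equation}
Decrease $\epsilon$ so that $J=(B-A)/\epsilon$ is an integer. Let $X$ be a closed ball whose interior contains $\{\Phi\le B+1\}$. Choose $q_1,\dots,q_N$ with $\min_iq_i\le\Phi+\epsilon$ on $X$.

Each $q_i$ is a sum of univariate quadratics. Interpolating them on a fine grid gives a ReLU network $v_i$ with one hidden layer such that, for all $x\in X$, $u$ and $w$,
\[
|v_i(x)-q_i(x)|\le\epsilon,\qquad |v_i'(x;F(x,u,w))-\nabla q_i(x)\cdot F(x,u,w)|\le\tfrac14 .
\]
Put $v=\min_iv_i$, so that $\Phi-\epsilon\le v\le\Phi+2\epsilon$ on $X$. By \eqref{eq:near}, every $x\in X$ satisfies
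\begin{equation}
\label{eq:piece}
A-\epsilon<v(x)<B,\quad v_i(x)\le v(x)+\epsilon\quad\Longrightarrow\quad\dot v_i(x)\le-\tfrac12 .
\end{equation}

For $k=jN+i$ write $h_k=B-j\epsilon-v_i$, so that \eqref{eq:network} reads $V=-\sum_kM^k\sigma(h_k)$. Let $C$ bound all $|h_k(x)|$ and $|h_k'(x;F(x,u,w))|$ on $X$. Fix $M>1+C/\epsilon$, and set
\[
k_0=JN+1,\qquad a=-\epsilon M^{k_0},\qquad b=0,\qquad \Omega=\{x\in X:v(x)<B\}.
\]

\emph{Condition (i).} We have $v>B$ on $\partial X$ and $v\le B-1+2\epsilon<B$ on $B_R$. Hence $\Omega$ is open, bounded and contains $B_R$, and $v=B$ on $\partial\Omega$. By construction, $V<0$ on $\Omega$ and $V=0$ on $\partial\Omega$.

\emph{Condition (ii).} Let $x\in X$. If $v(x)\le A-\epsilon$, then some $k\ge k_0$ has $h_k(x)\ge\epsilon$, so $V(x)\le a$. This applies to $x=0$. If $v(x)\ge A$, then all terms with $k\ge k_0$ vanish, so
\[
V(x)\ge-CM^{k_0}/(M-1)>a .
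\]
This applies to every $x\in\Omega\setminus B_r$, by Lemma \ref{lem:paraboloids}(a).

\emph{Condition (iii).} Let $x\in O$. The previous paragraph shows that $A-\epsilon<v(x)<B$. Let $k=jN+i$ be the largest index with $h_k(x)\ge0$. Then $v_i(x)\le B-j\epsilon$. Also $v(x)>B-(j+1)\epsilon$, by maximality of $k$ if $j<J$, and because $v(x)>A-\epsilon$ if $j=J$. By \eqref{eq:piece}, some $u$ gives $h_k'(x;F(x,u,w))\ge\frac12$ for every $w$. The same bound holds for $\sigma(h_k)$, even when $h_k(x)=0$. All terms with larger index vanish near $x$. Since $C/(M-1)<\epsilon<\frac14$, we obtain
\[
\dot V(x)\le-\frac{M^k}2+\frac{CM^k}{M-1}\le-\frac{M^k}4\le-\frac14 .
\]
This proves (iii) with $\gamma=\frac14$. \qed

\subsection{Proof of Proposition \ref{prop:global}}
We use the following consequence of \cite[Theorem 24.5]{rockafellar}. If finite convex functions $\phi_k$ converge pointwise to a finite function $\phi$, if $x^k\to x$, and if $\phi$ is differentiable at $x$, then any subgradients of $\phi_k$ at $x^k$ converge to $\nabla\phi(x)$.

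Apply Lemma \ref{lem:paraboloids} with $r=1$ and $R=2$, and put $D=\{\Phi\le B\}$. For $(z,\tau)\in\mathcal P$, the set $\{q_{z,\tau}\le B\}$ is a ball with center $z$ and radius $\varrho(\tau)=\sqrt{(B-\tau)e^{-2\Lambda\tau}/K}>0$. By part (c), $D$ is the union of the convex bodies
\[
C_{z,\tau}=[0,z]+B_{\varrho(\tau)},\qquad(z,\tau)\in\mathcal P .
\]
Each body contains the origin in its interior. Each of its boundary points lies on an inscribed ball, and so has a unique supporting hyperplane. Its gauge $\phi_{z,\tau}$ is therefore convex, positive definite, homogeneous, and differentiable away from the origin. The gauges are jointly continuous in $(x,z,\tau)$. By the fact above, so are their gradients for $x\ne0$. The function $G=\min_{\mathcal P}\phi_{z,\tau}$ is continuous, with $D=\{G\le1\}$ and $\partial D=\{G=1\}$.

Suppose that $x\in\partial D$ and $\phi_{z,\tau}(x)=1$. Then $x$ lies on the boundary of an inscribed ball with center $\lambda z$ and radius $\varrho(\tau)$, for some $\lambda\in[0,1]$. Thus $q_{\lambda z,\tau}(x)=B=\Phi(x)$, and $\nabla\phi_{z,\tau}(x)$ is a positive multiple of $\nabla q_{\lambda z,\tau}(x)$. Lemma \ref{lem:paraboloids}(b) gives $H(x,\nabla\phi_{z,\tau}(x))<0$. By compactness, there are $\epsilon\in(0,\frac12)$ and $\gamma>0$ such that
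\[
x\in\partial D,\quad\phi_{z,\tau}(x)\le1+3\epsilon\quad\Longrightarrow\quad H(x,\nabla\phi_{z,\tau}(x))\le-3\gamma .
\]

Choose finitely many of the gauges, $\phi_1,\dots,\phi_N$, with $\min_i\phi_i\le1+\epsilon$ on $\partial D$. Approximate their bodies by polytopes, with gauges $\psi_i$. By the fact above, we can ensure that, for all $x\in\partial D$, $u$ and $w$,
\[
|\psi_i(x)-\phi_i(x)|\le\epsilon,\qquad \psi_i'(x;F(x,u,w))\le\nabla\phi_i(x)\cdot F(x,u,w)+\gamma .
\]
Set $V=\min_i\psi_i$. If $x\in\partial D$ and $i$ attains the minimum, then $V(x)\le1+2\epsilon\le2$ and $\phi_i(x)\le1+3\epsilon$. Since $V\le\psi_i$ with equality at $x$,
\[
\dot V(x)\le\dot\psi_i(x)\le-2\gamma\le-\gamma V(x).
\]
Homogeneity extends this inequality to all $x$. The function $V$ is positive definite, homogeneous and piecewise linear with finitely many pieces. Theorem \ref{thm:cpwl} represents it with two hidden layers. \qed

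\subsection{Proof of Theorem \ref{thm:main}}
Propositions \ref{prop:practical} and \ref{prop:global} give $L\le2$ in both parts. Corollary \ref{cor}(a) gives $L\ge2$ in part (i).

For part (ii), take \eqref{eq:example} with $\eta=0$ and append $\dot y=-y$ with $y\in\R^{n-2}$. This system is controllable, homogeneous and free of disturbances. On the plane $y=0$, all velocities are tangent to that plane. A global CLF with one hidden ReLU layer would therefore restrict to one for the planar system, which contradicts Proposition \ref{prop:exact}. \qed

\end{document}
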